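# Insufficiency of Degree-$p$ Polynomial Codes for the $p$-Fano and $p$-non-Fano Index Coding Instances in the Wrong Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-Fano and $p$-non-Fano index coding instances both have broadcast rate $p+1$. Linear codes attain it only in characteristic $p$ for the first instance, and only in the other characteristics for the second. Nonlinear codes approach it over every field, and we ask how nonlinear they must be. We prove that, in the wrong characteristic, the rate is bounded away from $p+1$ as soon as one of the first $p+1$ users decodes by a polynomial of degree at most $p$ in its side information. The gap does not depend on the field or the message length, and the encoder and all other decoders may be arbitrary. The same holds if that decoder is any sum of functions of at most $p$ messages each. In this form the bound $p$ is sharp for both instances, and for the $p$-non-Fano instance it is also sharp as a bound on the degree. Hence, for every $d$, there is an explicit instance with $O(d^2)$ users on which codes with decoders of degree at most $d$ cannot approach the broadcast rate over any finite field. For quadratic decoders, 38 users suffice. On a different family of instances, we show that low-degree encoders are insufficient even with arbitrary decoders.

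## I. Introduction

In index coding [1], [2], a server broadcasts to users who each want one message and already hold some of the others. The aim is to make the broadcast as short as possible. Linear codes are the standard tool, but their performance can depend on the characteristic of the field.

Dougherty, Freiling and Zeger [3] used this dependence, in the form of the Fano and non-Fano matroids, to prove that linear network coding is insufficient. Counterparts for index coding appear in [4]–[6]. Sharififar, Sadeghi and Aboutorab [7] then built, for every prime $p$, a $p$-Fano and a $p$-non-Fano instance with $2p^2+4p+3$ users and broadcast rate $p+1$. The first has a linear code of that rate exactly in characteristic $p$, and the second exactly in the other characteristics.

Once linear codes fail, polynomial codes of small degree are the natural next candidates. The nonlinear code of [3], for example, rests on addition modulo 4, which is quadratic on bits. We therefore ask: *what degree does it take to remove the dependence of the instances of [7] on the characteristic?*

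Two kinds of earlier results come close. Characteristic-dependent rank inequalities [8]–[10] give rate gaps for related problems, but only for linear codes. The results of [11]–[13] apply to nonlinear codes, but only to exact solutions, and they allow asymptotically optimal codes over every alphabet. Restricted nonlinear decoders were studied for one-bit messages in [2], and degree restrictions have been studied in secret sharing [14], [15]. We know of no earlier index coding instance on which quadratic codes are proved suboptimal over every field and for every message length.

In this paper, we show that the obstruction of [7] persists up to degree $p$, and that one low-degree decoder is enough to trigger it. The proof recovers an approximate group from an arbitrary near-optimal code by the copy construction of Zhang and Yeung [16]. Yashfe [17] used copying to recover groups from limits of entropy functions for a different purpose. We then differentiate the decoder along this group, in the spirit of Gowers [18]. The matching code adapts the classical multiplicative representation of the non-Fano matroid [19].

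The sections and their results are listed below.

- Section II gives the model, the instances and the entropy rules that we use.
- Section III proves a nonlinear counterpart of the representability obstruction for the $p$-Fano and $p$-non-Fano matroids (Theorem 1).
- Subsections IV-A and IV-B prove the main result (Theorem 2). In the wrong characteristic, each of the first $p+1$ decoders of a near-optimal code needs a term that involves at least $p+1$ messages, and $p+1$ is enough.
- Subsection IV-C deduces that no fixed degree suffices for index coding, either at the decoders (Theorem 3) or, on other instances, at the encoder (Theorem 4).

## II. System Model and Background

### A. Notation

Throughout, $p$ is a prime, $k=p+1$ and $[k]=\{1,\dots,k\}$. Arithmetic on indices in $[k]$ is modulo $k$. For a tuple $b=(b_1,\dots,b_k)$, we write $b_J=(b_j)_{j\in J}$, $b_{-J}=b_{[k]\setminus J}$ and $b_{-i}=b_{-\{i\}}$. We abbreviate $J\cup\{j\}$ and $J\setminus\{j\}$ to $J+j$ and $J-j$. The symbol $\triangle$ denotes symmetric difference.

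### B. System Model

An instance $\mathcal I$ has $m$ messages in $\mathbb F_q^t$. Each is requested by one user, to whom we give the same name. User $x$ knows every message except $x$ and those in its interfering set $B(x)$.

**Definition 1 (Index Code and Broadcast Rate).** A $(t,r)$ code over $\mathbb F_q$ consists of an encoder $\phi$, which maps the messages to a word $y\in\mathbb F_q^r$, and a decoder $\psi_x$ for each user, which always recovers $x$ from $y$ and the side information. Its rate is $r/t$. The broadcast rate $\beta(\mathcal I)$ is the infimum of these rates.

Long blocks can be re-encoded in another alphabet with vanishing loss of rate, so $\beta(\mathcal I)$ does not depend on $q$.

The *two-way connection* of two instances [6] is their union, in which every user also knows all messages of the other instance.

### C. Polynomial Index Code

**Definition 2 (Degree and Order).** Consider a map from a tuple of messages to an $\mathbb F_q$-vector space.

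- It has *degree* at most $d$ if its coordinates are polynomials of total degree at most $d$ in the message symbols.
- It has *order* at most $d$ if it is a sum of arbitrary maps, each depending on at most $d$ messages.

A decoder has degree or order at most $d$ if this holds for $\psi_x(y,\cdot)$ for every fixed $y$.

Degree at most $d$ implies order at most $d$. Neither notion restricts how a decoder depends on $y$.

### D. The Instances $\mathcal I_F(p)$ and $\mathcal I_{nF}(p)$

**Definition 3 ($p$-Fano and $p$-non-Fano Instances [7]).** The messages are $a_i$, $b_i$, $c$, $z_{l,j}$ and $e_{l,s}$, where $i,j,l\in[k]$ and $s\in[p-1]$. Let $\pi_l$ be the cyclic successor map on $[k]-l$. Both instances have

$$
\begin{aligned}
B(a_i)&=\{a_j: j\ne i\}\cup\{b_i\}\cup\{z_{l,j}: l\in[k],\ j\ne i\},\\
B(z_{l,l})&=\emptyset,\\
B(z_{l,j})&=\{b_l\}\cup\{z_{l,i}: i\notin\{l,j,\pi_l(j)\}\}\qquad (j\ne l),\\
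B(e_{l,s})&=\{z_{l,l},b_l,c\}\cup\{e_{l,s'}: s'\ne s\}.
\end{aligned}
$$

The remaining sets are

$$
\begin{aligned}
\mathcal I_F(p):&\quad B(b_i)=\{b_j: j\ne i,\ i-1\}, && B(c)=\{b_1,\dots,b_k\},\\
\mathcal I_{nF}(p):&\quad B(b_i)=\{b_j: j\ne i\}, && B(c)=\emptyset.
\end{aligned}
$$

In [7], the users $a_i$, $b_i$ and $c$ are numbered $i$, $2p+3-i$ and $2p+3$, and the users $e_{l,s}$ are $z'(l)$ and $z''(l,\cdot)$. Where the indices in its general formulas differ from its worked examples, we follow the examples.

The users $a_1,\dots,a_k$ all interfere with each other, so every code has rate at least $k$. We call $\mathbb F_q$ *mismatched* for $\mathcal I_F(p)$ if its characteristic is not $p$, and for $\mathcal I_{nF}(p)$ if its characteristic is $p$.

### E. Overview of Limiting Entropy

Fix a sequence of fields $\mathbb F_{q_n}$, a sequence of lengths $t_n$ and a nonprincipal ultrafilter on the integers $n$. A *variable* is a sequence $X=(X_n)$ of finitely valued random variables with $H(X_n)=O(t_n\log q_n)$. Put

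$$h(X)=\lim_n \frac{H(X_n)}{t_n\log q_n},$$

with the limit taken along the ultrafilter. The function $h$ obeys all Shannon inequalities. A *vector variable* has $X_n\in\mathbb F_{q_n}^{t_n}$. Vector variables can be added, and each has $h\le1$.

Working *over a base* $Y$ means that all entropies are conditioned on the variable $Y$, which is then left out of the notation. We use the following terms.

- $Z$ *determines* $X$, written $X\in\langle Z\rangle$, if $h(X|Z)=0$. This relation is transitive.
- $X$ is *trivial* if $h(X)=0$.
- A *triangle* is a triple in which any two members determine the third.
- A *frame* is a list of $s$ variables, each with $h\le 1$, whose joint entropy is $s$. Sublists of frames are frames.

Three rules are used repeatedly.

**Exchange.** If $s$ variables, each with $h\le1$, determine a frame of size $s$, then they form a frame.

**Intersection.** If $X$ is a frame, then $\langle X_I\rangle\cap\langle X_J\rangle=\langle X_{I\cap J}\rangle$. Indeed, $h(f|X_{I\cap J})$ is at most the sum of $h(f|X_I)$, $h(f|X_J)$ and the mutual information of $X_I$ and $X_J$ given $X_{I\cap J}$. The last term is zero in a frame.

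**Copy [16].** A *copy* $X'$ of a tuple $X$ over a tuple $Z$ is drawn, with fresh randomness, from the conditional law of $X$ given $(Y,Z)$. The joint law of $(Y,Z,X,X')$ is symmetric in $X$ and $X'$. Thus $(Z,X')$ inherits all identities and entropy relations of $(Z,X)$. Given $(Y,Z)$, the copy is independent of all earlier variables. So if a member $x$ of $X$ has $h(x)=h(x|Z)=1$, then $x'$ can be appended to any frame of earlier variables.

## III. The Class $p$-Fano and $p$-non-Fano Configurations

### A. The Configurations

**Definition 4 (Configuration).** Vector variables $a_1,\dots,a_k,b_1,\dots,b_k,c$ form a *configuration* over a base $Y_0$ if, for all $i,l\in[k]$:

- **(C1)** $(c,b)$ is a frame;
- **(C2)** $\langle a_i,b_{-i}\rangle=\langle c,b_{-i}\rangle$;
- **(C3)** $h(a_{-l},b_{-l})\le k$ and $b_l\in\langle c,a_{-l},b_{-l}\rangle$.

The configuration is *$p$-Fano* if $c\in\langle a\rangle$, and *$p$-non-Fano* if $b\in\langle c,a\rangle$.

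**Example 1.** Let $c,b_1,\dots,b_k$ be independent uniform vectors, and let $a_i=c+\sum_{j\ne i}b_j$. This configuration is $p$-Fano in characteristic $p$ and $p$-non-Fano otherwise.

Definition 4 assumes no algebraic relation between the variables. Nevertheless, it restricts their additive decompositions.

**Theorem 1.** *Consider a $p$-Fano configuration in which no $q_n$ is a power of $p$, or a $p$-non-Fano configuration in which every $q_n$ is a power of $p$. Then no $a_i$ can be written as*

$$a_i=f_0+\sum_{l\in[k]-i}f_l$$

*with vector variables $f_0\in\langle b\rangle$ and $f_l\in\langle c,b_{-l}\rangle$.*

We prove this through Propositions 1–3, keeping the hypotheses of the theorem for the rest of the section.

Call a base *admissible* if it contains $Y_0$ and $(c,b)$ is still a frame over it. Enlarging a base preserves determination and upper bounds on $h$. Hence Definition 4 holds over every admissible base.

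If $Y\subseteq Y'$ are both admissible, then $Y'$ and $(c,b)$ have zero mutual information over $Y$. Consequently, a variable that lies in $\langle c,b\rangle$ over $Y$ and is trivial over $Y'$ is already trivial over $Y$.

### B. The Cube of Partial Sums

The first step constructs substitutes for the sums $c+\sum_{j\in J}b_j$ of Example 1.

**Proposition 1.** *Over some admissible base there are variables $v_J$, $J\subseteq[k]$, with $h(v_J)\le1$, such that*

1. *$v_\emptyset=c$, and $\langle v_{[k]-i}\rangle=\langle a_i\rangle$ for all $i$;*
2. *$(v_J,v_{J+j},b_j)$ is a triangle whenever $j\notin J$.*

*Proof.* We construct $v_J$ for $J\subseteq L$, adding one element to $L$ at a time. We maintain property 2 within $L$, together with

$$\langle a_i,b_{-(J+i)}\rangle=\langle v_J,b_{-(J+i)}\rangle\qquad(J\subseteq L,\ i\notin J).\tag{1}$$

For $L=\emptyset$ this is (C2), and for $L=[k]$ it gives property 1. By property 2, each $(v_J,b)$ is a frame with $\langle v_J,b\rangle=\langle c,b\rangle$.

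Let $l\notin L$. Copy $b_l$ and the variables $v_J$, $J\subseteq L$, over $Z=(a_{-l},b_{-l})$. The tuple $(Z,b_l)$ determines $(c,b)$, and $h(Z)\le k$. Hence $h(b_l|Z)=1$, and $(v_J,b,b_l')$ is a frame. We claim that

$$v_J'\in\langle v_J,b_l,b_l'\rangle.\tag{2}$$

For every $i\notin J+l$, relation (1) and its copy give

$$v_J'\in\langle a_i,b_{-(J+i+l)},b_l'\rangle\subseteq\langle v_J,b_{-(J+i)},b_l'\rangle .$$

Intersecting over these $i$ proves (2), unless $J=[k]-l$. In that case, take $j\in J$ and apply (2) to $J-j$:

$$v_J'\in\langle v'_{J-j},b_j\rangle\subseteq\langle v_J,b_j,b_l,b_l'\rangle .$$

Since $|J|=p\ge2$, intersecting over two values of $j$ proves (2) here too. By symmetry, $v_J\in\langle v_J',b_l,b_l'\rangle$.

Next, $(v_J',b_{-l},b_l')$ determines $Z$, and $(v_J,b_{-l})$ determines $c$. By (C3), the list $(v_J,v_J',b_{-l},b_l')$ determines $b_l$, so it is a frame by exchange. Together with (2), this gives

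$$h(v_J,v_J',b_l')=3=h(v_J,v_J',b_l',b_l).$$

Thus $b_l\in\langle v_J,v_J',b_l'\rangle$.

Add $b_l'$ to the base, which stays admissible, and put $v_{J+l}=v_J'$. We have shown that $(v_J,v_{J+l},b_l)$ is now a triangle. The other new triangles, and (1) for $J+l$, are copies of old relations. ∎

From now on, every base is admissible and contains the base of Proposition 1.

### C. Additive Relations on the Cube

The next proposition is the only place where the characteristic is used.

**Proposition 2.** *Let $I\subseteq[k]$ and $l\in[k]$. If vector variables $f$ and $g$ satisfy*

$$f\in\langle v_I\rangle,\qquad g\in\langle v_{I\triangle\{l\}}\rangle,\qquad g-f\in\langle b_l\rangle,$$

*then $f$ is trivial.*

*Proof.* We first spread the relation from one edge to the whole cube. Put $u_J=v_{I\triangle J}$. For a growing set $L$, we construct vector variables $\chi_s\in\langle b_s\rangle$, $s\in L$, such that

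$$f+\sum_{s\in J}\chi_s\in\langle u_J\rangle\qquad(J\subseteq L).\tag{3}$$

Start with $L=\{l\}$ and $\chi_l=g-f$. For $j\notin L$, copy $f$, $b_j$ and $(u_J)_{J\subseteq L}$ over

$$Z=\big(b_{-j},\ (u_{J+j})_{J\subseteq L},\ (\chi_s)_{s\in L}\big).$$

Since $Z\in\langle u_{\{j\}},b_{-j}\rangle$, we have $h(b_j|Z)=1$. So $b_j'$ can be appended to any earlier frame. The copy of (3) gives

$$f'+\sum_{s\in J}\chi_s\in\langle u_J'\rangle\subseteq\langle u_{J+j},b_j'\rangle\subseteq\langle u_J,b_j,b_j'\rangle.\tag{4}$$

Put $\chi_j=f'-f$. Subtracting (3) from (4), for $J=\emptyset$ and for $J=\{l\}$, gives

$$\chi_j\in\langle u_\emptyset,b_j,b_j'\rangle\cap\langle u_{\{l\}},b_j,b_j'\rangle .$$

The list $(u_\emptyset,u_{\{l\}},b_j,b_j')$ is a frame by exchange, so $\chi_j\in\langle b_j,b_j'\rangle$. Add $b_j'$ to the base. Then $\chi_j\in\langle b_j\rangle$, and (4) extends (3) to $L+j$.

When $L=[k]$, reverse the sign of $\chi_j$ for $j\in I$ and return to the original indexing. We obtain vector variables

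$$F_J=F_\emptyset+\sum_{j\in J}\chi_j\in\langle v_J\rangle,\qquad F_I=f.$$

Since $k=p+1$,

$$F_\emptyset+pF_{[k]}=\sum_{i\in[k]}F_{[k]-i}\in\langle a\rangle.\tag{5}$$

- In the non-Fano case, $pF_{[k]}=0$, so $F_\emptyset\in\langle a\rangle\cap\langle c\rangle$. The list $(c,a)$ determines $(c,b)$ and is therefore a frame. Hence $F_\emptyset$ is trivial.
- In the Fano case, $F_\emptyset\in\langle c\rangle\subseteq\langle a\rangle$, and $p$ is invertible in every $\mathbb F_{q_n}$. So (5) gives $F_{[k]}\in\langle a\rangle\cap\langle v_{[k]}\rangle$. The list $(v_{[k]},a)$ determines $(v_{[k]},b)$ and is therefore a frame. Hence $F_{[k]}$ is trivial.

If $F_J$ is trivial and $J'=J\triangle\{j\}$, then $F_{J'}\in\langle b_j\rangle\cap\langle v_{J'}\rangle$ is trivial as well. So every $F_J$ is trivial, including $f$. As $f$ lies in $\langle c,b\rangle$ over the original base, it is trivial there too. ∎

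**Proposition 3.** *Let $i\in[k]$ and $M\subseteq[k]-i$. Suppose that $f\in\langle a_i\rangle$ and*

$$f=f_0+\sum_{s\in M}f_s,$$

*with vector variables $f_0\in\langle b\rangle$ and $f_s\in\langle c,b_{-s}\rangle$. Then $f$ is trivial.*

*Proof.* We use induction on $|M|$, for all bases at once. Put $I=[k]-i$ and $u=v_I$, so that $f\in\langle u\rangle$. If $M=\emptyset$, then $f\in\langle u\rangle\cap\langle b\rangle$ is trivial.

Otherwise choose $l\in M$ and $j\in[k]-l$, and write

$$u_l=v_{I\triangle\{l\}},\qquad u_j=v_{I\triangle\{j\}},\qquad u_{lj}=v_{I\triangle\{l,j\}}.$$

*Step 1: take a difference in direction $l$.* Copy $u,u_j,b_l,f,f_0$ and $(f_s)_{s\in M-l}$ over $(c,b_{-l},u_l,u_{lj},f_l)$. Since $l\in I$, the latter tuple lies in $\langle c,b_{-l}\rangle$. Hence $(u,b,b_l')$ is a frame. The term $f_l$ is shared, so

$$f'-f=(f_0'-f_0)+\sum_{s\in M-l}(f_s'-f_s).\tag{6}$$

The triangles $(u,u_l,b_l)$ and $(u',u_l,b_l')$ show that any three of $u,u',b_l,b_l'$ determine the fourth. In the same way, through $u_{lj}$, we have $u_j'\in\langle u_j,b_l,b_l'\rangle$. Also, $(u,u_j,b_j)$ and $(u',u_j',b_j)$ are triangles.

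*Step 2: record the increment independently of the cube.* Let $(w,w',b_j^*)$ be a copy of $(u,u',b_j)$ over

$$Z=(u_j,u_j',b_{-j},b_l').$$

In Example 1, $(w,w')$ would be a fresh pair with $w'-w=u'-u$.

We have $h(Z)\le k+1$, while $(u,Z)$ determines the frame $(u,b,b_l')$ of size $k+2$. Hence $h(u|Z)=1$, and $(u,b,b_l',w)$ is a frame. By copying, any three of $w,w',b_l,b_l'$ determine the fourth. Therefore $(u,b,w,w')$ is a frame too.

The variable $u'$ can now be recovered in two ways.

- The list $(u,b_l,w,w')$ determines $b_l'$ and then $u'$.
- The list $(u,b_j,w,w')$ determines $u_j$, $b_j^*$, $u_j'$ and $u'$ in turn. This uses the triangles $(u,u_j,b_j)$, $(w,u_j,b_j^*)$, $(w',u_j',b_j^*)$ and $(u',u_j',b_j)$.

By intersection, $u'\in\langle u,w,w'\rangle$.

*Step 3: apply the induction hypothesis.* Adding $(w,w')$ gives an admissible base over which $u'\in\langle u\rangle$ and $b_l'\in\langle b_l\rangle$. Over this base,

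$$f'-f\in\langle u\rangle,\qquad f_0'-f_0\in\langle b\rangle,\qquad f_s'-f_s\in\langle c,b_{-s}\rangle\quad(s\in M-l).$$

By (6) and induction, $f'-f$ is trivial over this base. Over the original base, this says that

$$f'-f\in\langle w,w'\rangle\subseteq\langle w,b_l,b_l'\rangle.$$

We also have $f'-f\in\langle u,b_l,b_l'\rangle$. By intersection, $f'-f\in\langle b_l,b_l'\rangle$.

Now add only $b_l'$ to the original base. Then $f\in\langle u\rangle$, $f'\in\langle u_l\rangle$ and $f'-f\in\langle b_l\rangle$. By Proposition 2, $f$ is trivial over this admissible base, and hence over the original one. ∎

*Proof of Theorem 1.* If the decomposition existed, Proposition 3 would make $a_i$ trivial over an admissible base. But $(a_i,b)$ is a frame over every admissible base, by (C1), (C2) and exchange. ∎

## IV. Polynomial Codes for the Class $p$-Fano and $p$-non-Fano Index Coding Instances

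### A. From Index Codes to Configurations

The following lemma replaces the column-space reductions of [7] by an argument that holds for arbitrary codes.

**Lemma 1.** *Take $(t_n,r_n)$ codes over $\mathbb F_{q_n}$ for $\mathcal I_F(p)$ with $r_n/t_n\to k$. Let the messages be independent and uniform. Then $a,b,c$ form a $p$-Fano configuration over $Y_0=(y,z,e)$. For $\mathcal I_{nF}(p)$ they form a $p$-non-Fano configuration.*

*Proof.* We begin over the empty base. For a set $S$ of messages with complement $S^c$, put

$$\rho(S)=h(y|S^c)=h(y,S^c)-|S^c|=|S|-h(S|y,S^c).\tag{7}$$

This function is monotone and submodular, with $\rho(\emptyset)=0$ and $\rho\le k$. Correct decoding gives

$$\rho(S+x)=\rho(S)+1\qquad\text{for all }S\subseteq B(x).\tag{8}$$

In particular, every single message has $\rho=1$, and $\rho(a_J)=|J|$ and $\rho(a_l,b_l)=2$.

Adding the $k-1$ messages $a_i$, $i\ne j$, to $\{a_j,z_{l,j}\}$ raises $\rho$ by $k-1$, by (8). Hence $\rho(a_j,z_{l,j})=1$. By submodularity, $z_{l,j}$ can be replaced by $a_j$ in any set without changing $\rho$. Likewise, adding the $k-2$ messages $e_{l,s}$ to $\{z_{l,l},b_l,c\}$ raises $\rho$ by $k-2$. Therefore

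$$\rho(a_l,b_l,c)\le2.\tag{9}$$

We use the following observation twice. Let $\mu$ be monotone and submodular on the subsets of $N$. Suppose that a cyclic permutation $\pi$ of $N$ satisfies $\mu(\{j,\pi j\})=\mu(\{\pi j\})$ for all $j$. Then adding $j$ to any set that contains $\pi j$ leaves $\mu$ unchanged. Going around the cycle gives $\mu(\{i\})=\mu(N)$ for every $i$.

First take $N=[k]-l$ and

$$\mu(T)=\rho(b_l,a_{N\setminus T})-|N\setminus T|.$$

Equation (8) for user $z_{l,j}$ says that $\mu(\{j,\pi_lj\})=\mu(\{\pi_lj\})$. So $\mu(\{i\})=\mu(N)=1$, that is, $\rho(b_l,a_{-\{i,l\}})=k-1$. Applying (8) for user $a_l$ gives

$$\rho(b_l,a_{-i})=k\qquad(i\ne l).\tag{10}$$

Next take $N=[k]$ and $\mu(T)=\rho(c,a_{-T})-(k-|T|)$. For $i\ne l$, submodularity with (9) and (10) gives

$$\rho(c,a_{-i})+2\ \ge\ \rho(c,a_{-i})+\rho(a_l,b_l,c)\ \ge\ k+\rho(c,a_l).$$

Thus $\mu(\{i\})\ge\mu([k]-l)$. As $k\ge3$, we may choose $l$ outside any pair $\{i,j\}$, and so $\mu(\{i\})=\mu(\{i,j\})$. The observation gives $\mu(\{i\})=\mu([k])=1$, that is,

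$$\rho(c,a_{-i})=k.\tag{11}$$

Now work over $Y_0$, and let $K$ be the set of the $2k+1$ messages $a,b,c$. By (7), $h(K)=k+1$ and

$$h(K\setminus S)=k+1-|S|+\rho(S)\qquad(S\subseteq K).$$

Taking $S=a$ gives (C1). Taking $S=\{a_l,b_l,c\}$ and $S=\{a_l,b_l\}$ gives the two parts of (C3).

By (11), $(a_i,b)$ is a frame. The decoder of $a_i$ gives $a_i\in\langle c,b_{-i}\rangle$. Hence $h(a_i,b_{-i})=k=h(c,a_i,b_{-i})$, which proves (C2).

Finally, in $\mathcal I_F(p)$ the decoder of $c$ gives $c\in\langle a\rangle$. In $\mathcal I_{nF}(p)$ the decoders of the $b_i$ give $b\in\langle c,a\rangle$. ∎

### B. The Threshold

**Theorem 2.** *For every prime $p$ there is an $\varepsilon_p>0$ with the following property. Let $\mathcal I$ be $\mathcal I_F(p)$ or $\mathcal I_{nF}(p)$, and let $\mathbb F_q$ be mismatched for $\mathcal I$.*

1. *Every code over $\mathbb F_q$ in which at least one of $a_1,\dots,a_{p+1}$ has a decoder of order at most $p$ has rate at least $p+1+\varepsilon_p$. This includes decoders of degree at most $p$.*
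2. *There are codes over $\mathbb F_q$ with rates tending to $p+1$ in which the encoder and the decoders of $a_1,\dots,a_{p+1}$ have order at most $p+1$. For $\mathcal I_{nF}(p)$, these maps have degree at most $p+1$.*

Part 1 is a restatement of Proposition 4, and Proposition 5 supplies the codes for part 2.

**Proposition 4.** *No sequence of codes as in part 1, over any mismatched fields and with any message lengths, has rates tending to $p+1$.*

*Proof.* Suppose that there is such a sequence. After passing to a subsequence, the instance and the user $a_i$ are fixed. Lemma 1 gives a configuration over $Y_0=(y,z,e)$ that satisfies the hypotheses of Theorem 1.

By assumption,

$$a_i=\sum_{|S|\le p}\psi_S(y,S),$$

where $S$ ranges over subsets of the side information of $a_i$. Apart from messages in the base, that side information consists of $c$ and $b_{-i}$. These are $p+1$ messages, so every $S$ omits one of them.

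Let $f_0$ be the sum of the terms that omit $c$. Assign each other term to one $l\ne i$ for which it omits $b_l$, and let $f_l$ be the sum of the terms assigned to $l$. This is the decomposition excluded by Theorem 1. ∎

**Proposition 5.** *For every $t$ there is a code with the orders and degrees stated in part 2. Its rate is $k(t+\lceil\log_qp\rceil)/t$ for $\mathcal I_F(p)$ and $k(t+1)/t$ for $\mathcal I_{nF}(p)$.*

*Proof.* We choose an abelian group $G$, written additively, and injections $\gamma:\mathbb F_q^t\to G$ and $E:G\to\mathbb F_q^{t'}$.

- For $\mathcal I_F(p)$, take $G=\mathbb Z_p^N$ with $q^t\le p^N<pq^t$, take $t'=t+\lceil\log_qp\rceil$, and choose any injections. Here $pG=0$.
- For $\mathcal I_{nF}(p)$, take $t'=t+1$ and identify $\mathbb F_q^{t+1}$ linearly with the field $\mathbb F_{q^{t+1}}$. Let $G$ be its multiplicative group, $E$ the inclusion and $\gamma(x)=(x,1)$. Since $p$ does not divide $q^{t+1}-1$, the map $g\mapsto pg$ is a bijection of $G$.

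Assign slots in $[k]$ by $\sigma(a_i)=i$, $\sigma(z_{l,j})=j$ and $\sigma(e_{l,s})=l+s$. Pad these messages with zeros to length $t'$. For each $i\in[k]$, send

$$y_i=\sum_{x:\,\sigma(x)=i}x+E(g_i),\qquad g_i=\gamma(c)+\sum_{j\ne i}\gamma(b_j).$$

The term $E(g_i)$ depends on $p+1$ messages. For $\mathcal I_{nF}(p)$ it is a product of $p+1$ affine maps, so it has degree at most $p+1$. The users decode as follows.

- User $a_i$ knows every other term of $y_i$ and subtracts them. This decoder has the stated order and degree.
- User $z_{l,l}$ knows every other message and uses $y_l$.
- User $z_{l,j}$, $j\ne l$, knows all messages in slot $\pi_l(j)$. It obtains $g_{\pi_l(j)}$ and hence $b_l$. Its own message is then the only unknown in $y_j$.
- User $e_{l,s}$ knows all messages in slot $l-1$. It obtains $g_{l-1}$, hence $\gamma(c)+\gamma(b_l)$, and hence $g_{l+s}$. Its own message is then the only unknown in $y_{l+s}$.

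Users $b_l$ and $c$ know all messages that have a slot, so they obtain every $g_i$. Observe that

$$\sum_i g_i=(p+1)\gamma(c)+p\sum_j\gamma(b_j).$$

In $\mathcal I_F(p)$ this sum equals $\gamma(c)$, which serves user $c$. User $b_l$ knows $b_{l-1}$ and uses $g_{l-1}-g_l=\gamma(b_l)-\gamma(b_{l-1})$.

In $\mathcal I_{nF}(p)$, user $c$ knows $b$ and uses any $g_i$. User $b_l$ knows $c$, solves the displayed equation for $\sum_j\gamma(b_j)$, and compares the result with $g_l$. ∎

**Example 2 ($\mathcal I_{nF}(2)$ over $\mathbb F_2$).** Use the numbering of [7], and write $\hat x=(x,1)\in\mathbb F_{2^{t+1}}$. The code is

$$
\begin{aligned}
y_1&=x_1+x_8+x_{11}+x_{14}+x_{19}+\hat x_4\hat x_5\hat x_7,\\
y_2&=x_2+x_9+x_{12}+x_{15}+x_{17}+\hat x_4\hat x_6\hat x_7,\\
y_3&=x_3+x_{10}+x_{13}+x_{16}+x_{18}+\hat x_5\hat x_6\hat x_7.
\end{aligned}
$$

Its rate is $3+3/t$, and users 1, 2 and 3 have cubic decoders. By Theorem 2, every binary code in which one of these users has a quadratic decoder has rate at least $3+\varepsilon_2$.

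**Remark 1.** Part 2 of Theorem 2 places no bound on the decoders of the remaining users. For $\mathcal I_F(p)$ it bounds the order only.

### C. Insufficiency over Every Field

**Theorem 3.** *Let $\mathcal I^*(p)$ be the two-way connection of $\mathcal I_F(p)$ and $\mathcal I_{nF}(p)$. It has $4p^2+8p+6$ users and broadcast rate $p+1$. Over every finite field and for every message length, each code whose decoders have degree at most $p$ has rate at least $p+1+\varepsilon_p$.*

*Proof.* Fix a field. One part has a linear code of rate $p+1$ over it [7], and the other has the codes of Proposition 5. Send the sum of the two codewords, padded to equal length. Each user can compute and subtract the codeword of the other part. So the broadcast rate is $p+1$.

Conversely, take a code whose decoders have degree at most $p$. The field is mismatched for one part. Setting the messages of the other part to zero leaves a code to which Theorem 2 applies. ∎

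Given $d$, choose a prime $p$ with $d\le p\le2d$. Then $\mathcal I^*(p)$ has $O(d^2)$ users, and decoders of degree $d$ are insufficient for it. For $d=2$ it has 38 users, and for $d=3$ it has 66.

We finish by restricting the encoder instead of the decoders. For this we use set-intersection instances of the kind found in Frankl and Wilson [20], Alon [21], and Lubetzky and Stav [5]. The proof extends the complementary-rank argument of [5] from linear to polynomial encoders.

**Theorem 4.** *There is a sequence of instances with $m\to\infty$ users and broadcast rate $m^{o(1)}$ with the following property. Over every finite field and for every message length, each code whose encoder has degree at most $(\log m)^{1/3}$ has rate at least $m^{1-o(1)}$.*

*Proof.* The users of $\mathcal J(p)$ are the subsets of $[p^3]$ of size $p^2-1$. User $S$ knows the message $x_T$, $T\ne S$, exactly when $p$ divides $|S\setminus T|$. The number $m_p$ of users satisfies $\log m_p=(1+o(1))p^2\log p$. Put $R=p^{3p}$.

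A rational matrix whose $(S,T)$ entry is a fixed polynomial of degree below $p$ in $|S\setminus T|$ has rank below $R$. Indeed, it is a linear combination of the matrices with entries $\binom{|S\cap T|}{j}$, $j<p$, and these have rank at most $\binom{p^3}{j}$. Consider

$$P_{S,T}=1-|S\setminus T|^{p-1},\qquad W_{S,T}=\binom{|S\setminus T|/p-1}{p-1}.$$

Modulo $p$, the matrix $P$ has ones on the diagonal and zeros at all interfering messages. Sending a basis of its rows, applied to the messages, shows that $\beta(\mathcal J(p))\le R$.

The matrix $W$ has $\pm1$ on the diagonal and zeros at all side-information positions. For a prime $\ell\ne p$ its entries are $\ell$-adic integers, because binomial polynomials preserve the $\ell$-adic integers. So over any field of characteristic $\ell$ it reduces to a matrix of rank below $R$.

Take a $(t,r)$ code over such a field with an encoder $\phi$ of degree at most $d$. For a fixed tuple $x$ of messages, restrict the map

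$$\omega\mapsto\phi\big((\omega_Tx_T)_T\big)$$

to the row space of $W$. This is a polynomial map of degree at most $d$ in fewer than $R$ variables. It is therefore described by at most $rR^d$ field elements.

Its value at row $S$ is the codeword of a message tuple in which user $S$ has zero side information and requests $\pm x_S$. That value determines $x_S$. Hence the description determines $x$, and

$$r/t\ \ge\ m_p/R^d.$$

Now take the two-way connection of $\mathcal J(p)$ and $\mathcal J(p')$ for consecutive primes $p<p'$. Since $p'/p\to1$, its size satisfies $\log m=(1+o(1))p^2\log p$, and its broadcast rate is $m^{o(1)}$. Every field has characteristic different from $p$ or from $p'$, so the bound applies to one part after the other is set to zero. Finally, $(\log m)^{1/3}=o(p)$, so this bound is $m^{1-o(1)}$. ∎

## V. Conclusion

We showed that the $p$-Fano and $p$-non-Fano instances detect the characteristic of the field well beyond linear coding. In the wrong characteristic, a single decoder of order at most $p$ among the first $p+1$ users keeps the rate away from $p+1$. Order $p+1$ at these users removes the gap, and for the $p$-non-Fano instance so does degree $p+1$. As a consequence, no fixed degree of decoding is sufficient for index coding. A separate family of instances gives the same conclusion for encoding.

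Three questions remain open. Our limiting argument gives no explicit value of $\varepsilon_p$. We do not know whether any bounded degree suffices for $\mathcal I_F(p)$ over a mismatched field. We also do not know whether the lower bound of Theorem 2 holds when only the encoder is restricted.
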